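# The exact price of limited foresight in the dynamic maximum absolute deviation model

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the dynamic portfolio model of Yu and Wang when the market data of only $H$ of the $T$ periods, beginning with the current one, can be seen ahead. The objective is expected terminal wealth minus $\theta$ times total risk. We assume that its optimal value is positive and that the expected gross returns have known upper bounds with product $G$. With $N=\lceil T/H\rceil$, a forward algorithm is constructed whose regret per unit of initial wealth is at most $(1-1/N)^NG$. If $\theta>G/(2N)$, no algorithm has a smaller worst-case regret. For long horizons and a sufficiently large risk weight, the rolling-horizon rule can lose almost all of $G$, whereas the new algorithm never loses more than $G/e$. A second sharp bound is obtained for an investor with a riskless asset and a small risk budget.

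**Keywords** Portfolio optimization · Maximum absolute deviation · Dynamic programming · Minimax regret · Rolling horizon

**Mathematics Subject Classification** 91G10 · 90C39 · 90C05 · 68W27

## 1 Introduction

A multiperiod portfolio model usually takes the market data of all periods as given. In practice, forecasts reach only a few periods ahead, and a shortened problem is solved again at each date (see Boyd et al. 2017). It is therefore important to know how much of the value of a dynamic model survives when the distant data are missing.

After Markowitz (1959), several linear risk models were proposed. Konno and Yamazaki (1991) used the absolute deviation of the portfolio. Cai et al. (2000) used the largest absolute deviation of a single position,
$$l_\infty(x)=\max_{1\le j\le n}E|R_jx_j-E(R_j)x_j|.$$
Dynamic versions of the latter model were studied by Yu et al. (2005, 2010). Yu and Wang (2012) combined a penalty on the total risk with a risk limit in every period.

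Yu and Wang give two procedures. Their closed-form strategy is computed backward, so the first decision depends on the data of the last period. The algorithm in their Sect. 4 runs forward and reads one period at a time. These procedures are not equivalent, because the forward one ignores the later growth of the wealth it creates. This raises the question of how far a forward algorithm can be improved.

In this paper, we answer that question for every length $H$ of the forecast window. Let $G$ be the product of known bounds on the expected gross returns, let $\theta$ be the weight on total risk, and put $N=\lceil T/H\rceil$. Over markets with positive optimal value, and for $\theta>G/(2N)$, the least possible worst-case regret is exactly
$$\Delta=\Big(1-\frac1N\Big)^NG.$$
The upper bound holds for every $\theta$. As the window shrinks, $\Delta/G$ takes the values $0,\ 1/4,\ 8/27,\dots$ and approaches $1/e$. In particular, seeing all periods but one is no better in the worst case than seeing half of them.

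The constant $(1-1/N)^N$ is known in optimal stopping. Hill and Kertz (1983) found it for dependent bounded rewards, and Jones (1990) for independent rewards with an observation cost. Related bounds are due to Samuel-Cahn (1992) and Kösters (2004). Wang et al. (2016) obtained the constant as the minimax regret of one-way trading. Our lower bounds adapt the extremal example for observation costs, in which each observation is a fairly priced lottery.

In those problems, a fixed unit is sold and the proceeds are not reinvested. Here each period brings an arbitrary frontier of portfolios, and the choice on it rescales every later gain and risk. The main new step is an inequality which shows that no sequence of frontiers is worse than a sequence of fair lotteries. Taking just enough risk to keep a guarantee alive is an idea of El-Yaniv et al. (2001), developed for concave revenues by Lin et al. (2019). We know of no earlier regret bound for the present model.

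The model and the information available to the investor are described in Sect. 2. The upper and lower bounds are stated in Sect. 3, together with the result for a risk budget. Section 4 contains the algorithm and an example, and Sect. 5 concludes. The theorems are proved in the Appendix.

## 2 Notations and model

There are $n$ assets and $T$ periods, and the initial wealth is $V_0=1$. The return vectors $R_1,\dots,R_T$ are independent and integrable, with $R_{tj}>-1$. Write
$$r_{tj}=E(R_{tj}),\qquad q_{tj}=E|R_{tj}-r_{tj}|.$$
The amounts $x_{tj}$ invested in period $t$ may depend on past returns and on an independent randomization. They must satisfy
$$x_{tj}\ge0,\qquad \sum_jx_{tj}=V_{t-1},\qquad V_t=V_{t-1}+R_t'x_t,\tag{2.1}$$
$$\max_jE|R_{tj}x_{tj}-r_{tj}x_{tj}|\le\varepsilon_tE(V_{t-1}).\tag{2.2}$$
For a risk preference $\lambda\in(0,1)$, put $\theta=\lambda/(T(1-\lambda))$. After division of its objective by $-(1-\lambda)$, the problem of Yu and Wang (2012) is
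$$P_1\quad\begin{cases}\max\ J=E(V_T)-\theta\sum_{t=1}^T\max_jE|R_{tj}x_{tj}-r_{tj}x_{tj}|\\ \text{s.t. (2.1), (2.2).}\end{cases}$$
Its optimal value is denoted by $J^*$.

Since $x_t\ge0$ is independent of $R_t$, the risk in period $t$ is $\max_jq_{tj}E(x_{tj})$. We call a solution of the following linear system, with $v_0=1$ and $w_0=0$, a *plan*:
$$\begin{gathered}y_{tj}\ge0,\qquad \sum_jy_{tj}=v_{t-1},\qquad q_{tj}y_{tj}\le z_t,\qquad q_{tj}y_{tj}\le\varepsilon_tv_{t-1},\\ v_t=\sum_j(1+r_{tj})y_{tj},\qquad w_t=w_{t-1}+z_t.\end{gathered}\tag{2.3}$$
Every strategy gives a plan with $y_t=E(x_t)$, $v_t=E(V_t)$, $z_t=\max_jq_{tj}y_{tj}$ and $J=v_T-\theta w_T$. Conversely, a plan is implemented by $x_t=V_{t-1}y_t/v_{t-1}$. This strategy has expected terminal wealth $v_T$ and total risk at most $w_T$.

For the proportions held in one period, define
$$\Pi_t=\Big\{\pi\ge0:\ \sum_j\pi_j=1,\ q_{tj}\pi_j\le\varepsilon_t\text{ for all }j\Big\},$$
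$$m_t(\pi)=\sum_j(1+r_{tj})\pi_j,\qquad a_t(\pi)=\max_jq_{tj}\pi_j.$$
Fix numbers $g_1,\dots,g_T\ge1$ and let $G=g_1\cdots g_T$. A market, with any number of assets, is *admissible* if

- (A1) $\Pi_t\ne\emptyset$ and $1+r_{tj}\le g_t$ for all $t,j$;
- (A2) $J^*>0$.

Condition (A2) holds if every period has a riskless asset. It also holds if every period has a feasible portfolio with $m_t(\pi)-1\ge\theta a_t(\pi)$.

The dynamic programming recursion is given by the maps
$$\Gamma_t(\beta)=\max_{\pi\in\Pi_t}\{\beta m_t(\pi)-\theta a_t(\pi)\},\qquad \Gamma_{s,t}=\Gamma_{s+1}\circ\cdots\circ\Gamma_t,$$
where $\Gamma_{t,t}$ is the identity.

**Lemma 1** *Under (A1), $\Gamma_t$ is a convex increasing bijection of $\mathbb R$, it is $g_t$-Lipschitz, and $\Gamma_t(0)\le0$. If a plan is fixed up to period $s$, then over its continuations*
$$\max\{\beta v_t-\theta w_t\}=\Gamma_{s,t}(\beta)v_s-\theta w_s.\tag{2.4}$$
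*In particular, $J^*=\Gamma_{0,T}(1)$.*

*Proof* The map $\Gamma_t$ is a maximum of affine functions with nonpositive intercepts. Their slopes lie between $\min_j(1+r_{tj})>0$ and $g_t$. For $s=t-1$, (2.4) follows by writing $y_t=v_{t-1}\pi$. Backward induction gives the general case. □

The coefficient $\beta_{t+1}$ of Yu and Wang corresponds to $(1-\lambda)\Gamma_{t,T}(1)$. Thus (A2) says that all their coefficients are positive.

Let $1\le H\le T$. An *algorithm with window $H$* knows $\theta$, $T$ and $g_1,\dots,g_T$. When it chooses $x_t$, it also knows the past returns, and the return distributions and risk limits of the periods up to $t+H-1$. Hence its plans in two markets agree up to period $t$ whenever the markets agree up to period $t+H-1$. Its *regret* in a market is $J^*-J$. Its *worst-case regret* is the supremum of this quantity over admissible markets.

Our examples specify only means and deviations. Any mean $m>0$ and absolute deviation $0\le q<2m$ can be realized by a positive gross return. Indeed, choose $p\in(q/(2m),1)$, and take the value $m-q/(2p)$ with probability $p$ and the value $m+q/(2(1-p))$ otherwise. We always use independent assets, and the same distribution for the same data.

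## 3 Optimal regret for the portfolio model

In this section, we first construct a strategy from auxiliary linear programs and then show that it cannot be improved. Throughout, $N=\lceil T/H\rceil$ and $\Delta=(1-1/N)^NG$.

The value $\Gamma_{t,T}(1)$ of a unit of wealth at the end of period $t$ depends on future data. In an admissible market it lies between two numbers which do not:
$$\overline\beta_t=g_{t+1}\cdots g_T,\qquad \underline\beta_t=\Gamma_{0,t}^{-1}(0).$$
The second is computed forward by
$$\underline\beta_0=0,\qquad \underline\beta_t=\Gamma_t^{-1}(\underline\beta_{t-1})=\min_{\pi\in\Pi_t}\frac{\underline\beta_{t-1}+\theta a_t(\pi)}{m_t(\pi)}.\tag{3.1}$$

**Lemma 2** *In an admissible market, $\underline\beta_t\ge0$. The numbers $d_t=\overline\beta_t-\underline\beta_t$ satisfy $0<g_td_t\le d_{t-1}$ for $t=1,\dots,T$.*

*Proof* By (3.1), $\underline\beta_t\ge\underline\beta_{t-1}/g_t\ge0$. This gives $g_td_t\le d_{t-1}$. By (A2), $\Gamma_{0,T}(1)>0=\Gamma_{0,T}(\underline\beta_T)$. Hence $d_T>0$, and so every $d_t$ is positive. □

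Put $t_i=\min\{iH,T\}$. The $i$th *block* consists of the periods $t_{i-1}+1,\dots,t_i$. All its data are known when it begins. For $i<N$, with the plan fixed up to $t_{i-1}$, we introduce the auxiliary problem
$$P(i)\quad\begin{cases}\max\ \underline\beta_{t_i}v_{t_i}-\theta w_{t_i}\\ \text{s.t. }\ \overline\beta_{t_i}v_{t_i}-\theta w_{t_i}\ge\Gamma_{0,t_i}(\overline\beta_{t_i})-\Delta,\\ \qquad\text{(2.3) for the periods of block }i.\end{cases}$$
The constraint keeps the regret at most $\Delta$ if the future turns out as good as possible. The objective prepares for the worst future. The last problem $P(N)$ is to maximize $v_T-\theta w_T$ subject to (2.3) in block $N$.

**Theorem 1** *For every $\theta>0$ and every admissible market, the problems $P(1),\dots,P(N)$ can be solved in succession. The resulting algorithm has window $H$ and satisfies $J^*-J\le\Delta$.*

**Theorem 2** *If $\theta>G/(2N)$, every algorithm with window $H$ has worst-case regret at least $\Delta$. This holds already for markets with two risky assets and nonbinding risk limits.*

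The condition of Theorem 2 is satisfied whenever $\lambda/(1-\lambda)>HG/2$. For $H=1$ and $G<2$, it includes the choice $\lambda=1/2$ made in the example of Yu and Wang.

The markets used for Theorem 2 contain assets whose expected return is close to $-1$. For a larger risk weight, nearly the same bound holds when the expected returns are nonnegative, constant and known in advance. Let $g_t=g>1$ for all $t$. Denote by $\mathcal M_g$ the class of admissible two-asset markets with $r_{t1}=g-1$, $r_{t2}=0$, $q_{tj}>0$ and $\varepsilon_t=2g$.

We also consider the *rolling-horizon rule*. In each period it solves the problem over the visible periods, with the same $\theta$, and implements the first portfolio. On $\mathcal M_g$, the algorithm in Sect. 4 of Yu and Wang (2012) is this rule with $H=1$.

**Theorem 3** *Let $g_t=g>1$ for all $t$, and let $\theta\ge G/2$.*

(1) *Let $K\ge2$ and $L\ge1$ be integers with $KL+(K-1)(H-1)\le T$. Every algorithm with window $H$ has worst-case regret on $\mathcal M_g$ at least*
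$$\big[(1-1/K)^K-2g^{-L}\big]G.$$

(2) *For every $1\le k\le T-H$, the rolling-horizon rule has worst-case regret on $\mathcal M_g$ at least*
$$(g^k-1)(g^{T-k}-g^{H-1}).$$

Fix $g$ and let $T\to\infty$, keeping $\theta\ge G/2$. Theorems 1 and 3 then give the following conclusions on $\mathcal M_g$.

- If $H=o(T)$, the optimal regret is $(1/e+o(1))G$. To see this, fix $K$, let $L\to\infty$, and then let $K\to\infty$.
- If $N\ge2$ is fixed and $T-(N-1)H\to\infty$, the optimal regret is $(1+o(1))\Delta$. Here one takes $K=N$.
- If $T-H\to\infty$, the rolling-horizon rule has worst-case regret at least $(1-o(1))G$. Here one takes $k=\lceil(T-H)/2\rceil$.

Finally, we add a riskless asset, a case which Yu and Wang leave for further study, and replace the risk penalty by a budget. A multiplicative guarantee is then possible. Suppose that all $g_t>1$, and put
$$\kappa_t=\frac{\sqrt{g_t}-1}{\sqrt{g_t}+1}=\tanh\Big(\frac{\ln g_t}4\Big),\qquad \Lambda=\sum_{t=1}^T\kappa_t\le\frac{\ln G}4.$$
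Consider the markets satisfying (A1) in which every period has an asset with $r_{tj}=q_{tj}=0$. An algorithm *respects the budget* $B>0$ if $w_T\le B$ in all these markets.

**Theorem 4** (1) *There is an algorithm with window $1$ which respects $B$ and has the following property. In each of these markets, every plan with terminal values $(v_T^*,w_T^*)$ satisfies*
$$v_T^*\le\Big(1+\Lambda\frac{w_T^*}B\Big)v_T,\tag{3.2}$$
*where $v_T$ is the expected terminal wealth of the algorithm. In particular, $v_T^*\le(1+\Lambda)v_T$ whenever $w_T^*\le B$.*

(2) *Let $B\le\min\{1,\Lambda\}$. No algorithm with window $1$ which respects $B$ satisfies (3.2) with a constant smaller than $\Lambda$. If such an algorithm guarantees $v_T^*\le Cv_T$ for all plans with $w_T^*\le B$, then*
$$C\ge\Lambda-1-\tfrac12\ln(1+\Lambda).$$

## 4 Algorithm

We now list the steps of the algorithm of Theorem 1 and apply it to a small example.

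**Algorithm**

Step 0: Given $\theta$, $T$, $H$ and $g_1,\dots,g_T$, compute $N$ and $\Delta$. Set $v_0=1$, $w_0=0$, $\underline\beta_0=0$ and $i=1$.

Step 1: Read the data of block $i$. If $i=N$, go to Step 4.

Step 2: Compute $\underline\beta_{t_i}$ from (3.1). Compute $\Gamma_{0,t_i}(\overline\beta_{t_i})$ by a backward pass over the periods already read.

Step 3: Solve $P(i)$ and invest $x_t=V_{t-1}y_t/v_{t-1}$ during the block. Increase $i$ by one and return to Step 1.

Step 4: Solve $P(N)$, invest in the same way, and stop.

*Example 1* Take $T=3$, $H=1$, $\lambda=3/4$ and $g_t=3$. Then $\theta=1$, $G=27$ and $\Delta=8$. Asset 1 has expected gross return 3, asset 2 is cash, and the risk limits do not bind. Thus $\underline\beta_t=0$ and $\Gamma_t(\beta)=\max\{\beta,3\beta-q_{t1}\}$.

Suppose that $q_{11}=3$. Then $\Gamma_{0,1}(9)=24$, and $P(1)$ minimizes the risk $3y_{11}$ subject to $9+15y_{11}\ge16$. So $y_{11}=7/15$, whereas the rolling-horizon rule holds only cash. Table 1 shows three continuations. The new algorithm accepts a small loss in the third market to reduce its regret in the other two.

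**Table 1** Plans and regrets in three markets

| $(q_{11},q_{21},q_{31})$ | $J^*$ | $(y_{11},y_{21},y_{31})$ | Regret, new algorithm | Regret, rolling horizon |
|---|---|---|---|---|
| $(3,0,0)$ | 24 | $(7/15,\ 29/15,\ 29/5)$ | 8 | 15 |
| $(3,3,0)$ | 15 | $(7/15,\ 13/15,\ 11/3)$ | 8 | 12 |
| $(3,3,3)$ | 1 | $(7/15,\ 13/15,\ 0)$ | 4/3 | 0 |

## 5 Conclusion

We have determined how far a forward algorithm for the dynamic maximum absolute deviation model can be improved. For admissible markets and $\theta>G/(2N)$, the optimal regret is $(1-1/N)^NG$, and it is attained by solving one auxiliary linear program per block.

Two questions remain. For smaller risk weights, Theorem 1 still applies, but we have not found the optimal regret. For nonnegative expected returns, we have identified it only asymptotically and for $\theta\ge G/2$.

## Appendix

We prove Theorem 1 by means of a quantity which measures the reserve needed for the remaining blocks. The lower bounds and Theorem 4 are proved afterwards.

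Let $\mathcal F$ be the set of convex nondecreasing functions $\psi:[0,1]\to[0,\infty)$ with $\psi(0)=0$. For $u\in[0,1]$, put $\sigma_u(s)=\max\{s-u,0\}$. Define $\Phi_0=0$ on $\mathcal F$, and
$$\Phi_k(\psi)=\sup_{0\le u\le1}\big\{u\psi(1-u)+(1-u)\Phi_{k-1}(\psi\circ\sigma_u)\big\}.\tag{A.1}$$
By induction, $0\le\Phi_k(\psi)\le\psi(1)$, and $\Phi_k$ is monotone, convex and positively homogeneous in $\psi$. Taking $u=0$ gives $\Phi_k\ge\Phi_{k-1}$.

Definition (A.1) involves only the shifts $\sigma_u$. The next lemma shows that it controls all the maps which a block can produce. Its reduction to two extreme cases by convexity is similar in spirit to an argument of Kösters (2004).

**Lemma A.1** *Let $\psi,\gamma\in\mathcal F$, where $\gamma$ is $1$-Lipschitz. For $k\ge1$ and $u\in[0,1]$,*
$$u\psi(\gamma(1))+(1-u)\Phi_{k-1}(\psi\circ\gamma)\le\gamma(u)\psi(1)+(1-\gamma(u))\Phi_k(\psi).$$

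*Proof* Choose $p\in[0,1]$ with $\gamma(u)=pu$. For $s\le u$, convexity gives $\gamma(s)\le ps$. For $s\ge u$, the Lipschitz bound gives $\gamma(s)\le pu+s-u$. In both cases,
$$\gamma(s)\le ps+(1-p)\sigma_u(s).$$
Since $\psi$ is nondecreasing and convex, $\psi\circ\gamma\le p\psi+(1-p)\psi\circ\sigma_u$. The left side of the assertion is therefore at most
$$p\big[u\psi(1)+(1-u)\Phi_{k-1}(\psi)\big]+(1-p)\big[u\psi(1-u)+(1-u)\Phi_{k-1}(\psi\circ\sigma_u)\big].$$
Use $\Phi_{k-1}\le\Phi_k$ in the first bracket and (A.1) in the second. We obtain the bound $pu\,\psi(1)+(1-pu)\Phi_k(\psi)$, as required. □

**Lemma A.2** *For $k\ge0$ and $s\in[0,1]$,*
$$\Phi_k(\sigma_s)\le\Big(\frac{k+s}{k+1}\Big)^{k+1}-s.$$

*Proof* The case $k=0$ is an equality. The right side is always nonnegative, by the arithmetic–geometric mean inequality for $s,1,\dots,1$.

Let $k\ge1$ and take $\psi=\sigma_s$ in (A.1). If $u>1-s$, the expression in braces vanishes. Otherwise $\sigma_s\circ\sigma_u=\sigma_{s+u}$, and by induction the expression is at most
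$$u(1-u-s)+(1-u)\Big[\Big(\frac{k-1+s+u}k\Big)^k-s-u\Big]=(1-u)\Big(\frac{k-1+s+u}k\Big)^k-s.$$
The product on the right has $k+1$ nonnegative factors with sum $k+s$. The arithmetic–geometric mean inequality completes the induction. □

*Proof of Theorem 1* For $0\le i\le N$, let $A_i(u)=\underline\beta_{t_i}+d_{t_i}u$. By Lemma 2, this is an increasing affine bijection of $\mathbb R$. On $[0,1]$, define
$$\psi_i=\Gamma_{0,t_i}\circ A_i,\qquad \gamma_i=A_{i-1}^{-1}\circ\Gamma_{t_{i-1},t_i}\circ A_i\quad(i\ge1).$$
By Lemma 1 and the definition of $\underline\beta_t$, these functions belong to $\mathcal F$. Moreover,
$$\psi_0(u)=Gu,\qquad \psi_i=\psi_{i-1}\circ\gamma_i,\qquad \psi_N(1)=J^*.$$
By Lemmas 1 and 2, the Lipschitz constant of $\gamma_i$ is at most
$$g_{t_{i-1}+1}\cdots g_{t_i}\,d_{t_i}/d_{t_{i-1}}\le1.$$

To a plan up to period $t_i$ we attach the affine function
$$\ell_i(u)=\Delta+A_i(u)v_{t_i}-\theta w_{t_i}.$$
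For $i<N$, problem $P(i)$ maximizes $\ell_i(0)$ subject to $\ell_i(1)\ge\psi_i(1)$. By (2.4), the maximum over all continuations through block $i$ satisfies
$$\max\ell_i(u)=\ell_{i-1}(\gamma_i(u)),\qquad 0\le u\le1.\tag{A.2}$$
We show by induction that the plan of the algorithm exists and satisfies
$$\ell_i(1)\ge\psi_i(1),\qquad \ell_i(0)\ge\Phi_{N-1-i}(\psi_i),\qquad 0\le i\le N-1.\tag{A.3}$$

For $i=0$, we have $\ell_0(u)=\Delta+Gu$. Lemma A.2 with $s=0$ gives $\Phi_{N-1}(\psi_0)\le\Delta$, so (A.3) holds.

Let $1\le i\le N-1$, put $k=N-i$, and assume (A.3) for $i-1$. Let $D\subset\mathbb R^2$ consist of the points which are coordinatewise at most $(\ell_i(0),\ell_i(1))$ for some continuation through block $i$. Since (2.3) is linear, $D$ is a nonempty polyhedron.

Suppose that $(\Phi_{k-1}(\psi_i),\psi_i(1))\notin D$. This point can then be strictly separated from $D$. The separating normal is nonnegative, because $D$ is closed under decreasing either coordinate. After normalization, there is $u\in[0,1]$ with
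$$\max\ell_i(u)<(1-u)\Phi_{k-1}(\psi_i)+u\psi_i(1).$$
On the other hand, (A.2), the induction hypothesis and Lemma A.1 give
$$\begin{aligned}\max\ell_i(u)&=(1-\gamma_i(u))\,\ell_{i-1}(0)+\gamma_i(u)\,\ell_{i-1}(1)\\ &\ge(1-\gamma_i(u))\,\Phi_k(\psi_{i-1})+\gamma_i(u)\,\psi_{i-1}(1)\\ &\ge(1-u)\Phi_{k-1}(\psi_i)+u\psi_i(1).\end{aligned}$$
This contradiction shows that some continuation satisfies (A.3). Thus $P(i)$ is feasible. It is bounded by (A.2), so it has an optimal solution, and every optimal solution satisfies (A.3).

For $i=N-1$, (A.3) says that $\ell_{N-1}\ge\psi_{N-1}$ at 0 and at 1. By convexity, the inequality holds on $[0,1]$. Since $A_N(1)=1$, the solution of $P(N)$ satisfies
$$\Delta+v_T-\theta w_T=\ell_{N-1}(\gamma_N(1))\ge\psi_{N-1}(\gamma_N(1))=J^*.$$
The strategy implementing this plan has $J\ge v_T-\theta w_T$, which proves the theorem. □

The following lemma is the fair-lottery computation behind both regret lower bounds.

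**Lemma A.3** *Let $K\ge2$, let $Q_1,\dots,Q_{K-1}$ be real numbers, and let $Q_K=0$. Then*
$$\max_{1\le i\le K}\Big\{1-\frac iK-Q_i+\frac1K\sum_{j\le i}Q_j\Big\}\ge\Big(1-\frac1K\Big)^K.$$

*Proof* Average the expressions with weights $p_i=K^{-1}(1-1/K)^{i-1}$ for $i<K$ and $p_K=(1-1/K)^{K-1}$. These weights sum to one. For $j<K$ we have $\sum_{i\ge j}p_i=Kp_j$, so the average does not depend on $Q_j$. At $Q_1=\dots=Q_{K-1}=1$, the first $K-1$ expressions vanish and the last equals $1-1/K$. Hence the average is $(1-1/K)^K$. □

*Proof of Theorem 2* We may assume $N\ge2$. Let $0<\eta<\delta<1$ and $\varepsilon_t=2$. We use three kinds of periods.

- In a *free* period, both assets have expected gross return $g_t$ and deviation $\eta$.
- In a *costly* period, asset 1 has expected gross return $g_t$ and deviation $\overline\beta_{t-1}/(N\theta)$. Asset 2 has expected gross return $\delta$ and deviation $\eta$.
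- In a *crash*, both assets have expected gross return $\delta$ and deviation $\eta$.

Since $\overline\beta_{t-1}/(N\theta)\le G/(N\theta)<2$, these data are realizable and the risk limits do not bind.

Put $s_i=(i-1)H+1$, so that $s_N\le T$. For $i<N$, market $M_i$ has costly periods $s_1,\dots,s_i$. Market $M_N$ has costly periods $s_1,\dots,s_{N-1}$ and a crash in period $s_N$. All other periods are free. Holding asset 2 throughout gives $J\ge\delta^T-\theta\eta TG$. So all these markets are admissible when $\eta$ is small.

Fix an algorithm with window $H$. For $j<N$, the markets $M_j,\dots,M_N$ agree up to period $s_j+H-1$. The number
$$Q_j=\overline\beta_{s_j-1}\,y_{s_j1}/G$$
is therefore the same in all of them. The risk penalty in period $s_j$ is at least $GQ_j/N$. With $Q_N=0$, we have in $M_i$
$$v_T\le\overline\beta_{s_i}v_{s_i}\le G(Q_i+\delta),$$
and hence
$$J\le G\Big(Q_i-\frac1N\sum_{j\le i}Q_j+\delta\Big).$$

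In $M_i$ we also have $J^*\ge G(1-i/N)-\theta\eta TG$. For $i<N$, this follows by holding asset 1 throughout. For $i=N$, it follows from (A2). By Lemma A.3, the regret in one of the markets is at least $\Delta-\delta G-\theta\eta TG$. Let $\eta\to0$ and then $\delta\to0$. □

*Proof of Theorem 3* For $c_1,\dots,c_T\in[0,G]$ and $0<\eta<1$, take the expected returns and risk limits of $\mathcal M_g$, and set
$$q_{t1}=\eta+(g-1)c_t/\theta,\qquad q_{t2}=\eta.$$
Since $\theta\ge G/2$, we have $q_{t1}<2g$. So these data are realizable and the risk limits do not bind. As $v_t-v_{t-1}=(g-1)y_{t1}$, every strategy satisfies
$$J^0-\theta\eta TG\le J\le J^0,\qquad\text{where } J^0=v_T-\sum_tc_t(v_t-v_{t-1}).\tag{A.4}$$
Holding asset 2 gives $J^0=1$. The market therefore belongs to $\mathcal M_g$ when $\eta$ is small.

(1) For $j<K$, put $\tau_j=jL+(j-1)(H-1)$ and $I_j=\{\tau_j-L+1,\dots,\tau_j\}$. For $i<K$, market $M_i$ has $c_t=g^{T-\tau_j}/K$ when $t\in I_j$ with $j\le i$, and $c_t=0$ otherwise. Market $M_K$ agrees with $M_{K-1}$ up to period $\tau=\tau_{K-1}+H-1$ and has $c_t=1$ afterwards. By assumption, $\tau\le T-L$.

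The markets $M_j,\dots,M_K$ agree up to period $\tau_j+H-1$. So $Q_j=g^{-\tau_j}v_{\tau_j}$ is the same in all of them. Since $v_t\le g^t$, the periods of $I_j$ contribute at least $G(Q_j-g^{-L})/K$ to the sum in (A.4).

In $M_i$ with $i<K$, we have $v_T\le GQ_i$. In $M_K$, we have
$$v_T-\sum_{t>\tau}c_t(v_t-v_{t-1})=v_\tau\le Gg^{-L}.$$
With $Q_K=0$, it follows that in every $M_i$
$$J\le G\Big(Q_i-\frac1K\sum_{j\le i}Q_j+2g^{-L}\Big).$$
Also $J^*\ge G(1-i/K)-\theta\eta TG$, by holding asset 1 if $i<K$ and by (A2) if $i=K$. Apply Lemma A.3 and let $\eta\to0$.

(2) Choose $c\in(g^{H-1},G]$. Let $c_t=c$ for $t\le k$ and $c_t=0$ afterwards. In a period $t\le k$, the rule maximizes $\beta m_t(\pi)-\theta a_t(\pi)$ for some $\beta\le g^{H-1}$, by Lemma 1. Comparison with $\pi=(0,1)$ shows that its choice satisfies
$$(g-1)(c-g^{H-1})\pi_1\le\theta\eta.$$
Thus $v_k\to1$ as $\eta\to0$, and $J\le g^{T-k}v_k$. Holding asset 1 gives $J^*\ge G-c(g^k-1)-\theta\eta TG$. Letting $\eta\to0$ and then $c\downarrow g^{H-1}$ gives the stated bound. □

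*Proof of Theorem 4* (1) Put $u=B/\Lambda$ and define
$$\rho_0=u,\qquad \rho_t=\min_{\pi\in\Pi_t}\frac{\rho_{t-1}+a_t(\pi)}{m_t(\pi)}.$$
The riskless asset ensures that $0<\rho_t\le\rho_{t-1}$. Every plan satisfies $u+w_t^*\ge\rho_tv_t^*$. Indeed, this holds for $t=0$, and if the plan uses proportions $\pi$ in period $t$, then by induction
$$u+w_t^*\ge(\rho_{t-1}+a_t(\pi))v_{t-1}^*\ge\rho_tm_t(\pi)v_{t-1}^*=\rho_tv_t^*.$$
To obtain (3.2), it is therefore enough to maintain $v_t=u/\rho_t$ within the budget.

If $\rho_t=\rho_{t-1}$, hold the riskless asset. Otherwise let $\pi$ attain the minimum, and put $m=m_t(\pi)$ and $\xi=\rho_{t-1}/\rho_t\in(1,m]$. Invest the fraction $(\xi-1)/(m-1)$ of wealth in $\pi$ and the rest in the riskless asset. This portfolio belongs to $\Pi_t$ and gives $v_t=\xi v_{t-1}=u/\rho_t$. Since $a_t(\pi)=\rho_{t-1}(m/\xi-1)$, its risk is
$$u\,\frac{(m/\xi-1)(\xi-1)}{m-1}\le u\,\frac{(\sqrt m-1)^2}{m-1}\le u\kappa_t.$$
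Hence $w_T\le u\Lambda=B$.

(2) Put $h_t=\sqrt{g_1\cdots g_t}$, with $h_0=1$. For $0<u\le2$, let $c_t=u/(h_{t-1}+h_t)$. Market $M_t$ contains the riskless asset and one further asset, and its risk limits do not bind. In periods $s\le t$, the further asset has expected return $g_s-1$ and deviation $c_s(g_s-1)<2g_s$. After period $t$, its return is zero.

An algorithm with window 1 has the same $v_t$ in $M_t$ and $M_T$, and this is its expected terminal wealth in $M_t$. In $M_T$, with $c_{T+1}=0$, its total risk is
$$w_T=\sum_tc_t(v_t-v_{t-1})=\sum_t(c_t-c_{t+1})v_t-c_1.\tag{A.5}$$
Since $c_t$ decreases, this expression is increasing in each $v_t$. Note also that $c_t(h_t-h_{t-1})=u\kappa_t$. The plan which always holds the further asset in $M_t$ has
$$v_T^*=h_t^2,\qquad w_T^*=\sum_{s\le t}c_s(h_s^2-h_{s-1}^2)=u(h_t-1).\tag{A.6}$$

Suppose that (3.2) holds with a constant $\Lambda'<\Lambda$. We may increase $\Lambda'$ so that $\Lambda/2\le\Lambda'<\Lambda$. Take $u=B/\Lambda'\le2$. Then (A.6) gives $v_t\ge h_t$ for all $t$. By (A.5), $w_T\ge u\Lambda>B$, a contradiction.

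For the last assertion, take $u=B$. We may assume $1\le C\le1+\Lambda$. Put the fraction $1/h_t$ of the initial wealth into the plan (A.6), and keep the rest riskless. This gives risk at most $B$ and expected terminal wealth at least $h_t$. Since no expected return is negative, it follows that $v_t\ge\max\{1,h_t/C\}$. By (A.5),
$$B\ge w_T\ge\frac BC\sum_{t:\,h_{t-1}\ge C}\kappa_t.$$
The omitted indices form an initial segment. The last of them contributes less than 1 to $\Lambda$. The others contribute at most $\frac12\ln C$, because $\kappa_t\le\frac12\ln(h_t/h_{t-1})$. Thus
$$C\ge\Lambda-1-\tfrac12\ln C\ge\Lambda-1-\tfrac12\ln(1+\Lambda).\qquad\square$$
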